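# An Elementary Proof of Asymptotic Normality for Estimators of Direct and Indirect Causal Excursion Effects with Binary Outcomes

Claude

*Autonomous unpublished manuscript*

**Summary.** Shi, Wu and Dempsey introduced an estimator of direct and pairwise indirect causal excursion effects in clustered micro-randomized trials with binary outcomes. They derived its normal limit from general Z-estimation theory. We give one short proof for both effects. The estimating equation splits exactly into a monotone function of the effect parameter, a centered sample mean, and a power series in the nuisance parameter with centered coefficients. One inequality controls the series, and a second inverts the monotone term. The only limit theorems needed are the law of large numbers, the central limit theorem and Slutsky's lemma. The working model may be misspecified. We recover the original variance formula under the identity used in its derivation, and show by example that it must otherwise be corrected.

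**Key words:** Asymptotic Normality; Binary Outcome; Causal Excursion Effect; Clustered Data; Interference; Micro-randomized Trials.

## 1. Introduction

Mobile health interventions are commonly evaluated in micro-randomized trials (MRTs), which randomize every participant at many decision times. The usual target is a causal excursion effect (Boruvka et al., 2018). For binary outcomes this is a log relative risk, which can be estimated by the estimator of the marginal excursion effect (EMEE) of Qian et al. (2021).

Shi, Wu and Dempsey (2022), henceforth SWD, extended EMEE to clusters whose members may affect one another, and called the result C-EMEE. Their main theorem is that C-EMEE is asymptotically normal around the true effect, with a sandwich covariance. It appears as their Lemma 2 for the direct effect and their Lemma 4 for the pairwise indirect effect. This paper proves both from first principles.

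### 1.1 Motivating Example

Take $M$ individuals, one decision time, a treatment $A$ assigned by a fair coin, and no covariates. Let $e^\alpha$ be the working value of the untreated risk and $\beta$ the log relative risk. With $\mathbb P_M$ denoting the sample mean, the estimating equation for $\beta$ is

$$
e^{-\hat\beta}\,\mathbb P_M[AY]=\mathbb P_M[(1-A)Y]+e^{\hat\alpha}\,\mathbb P_M[2A-1].
$$

The nuisance estimate multiplies a centered average, so replacing it by its limit costs $o_p(M^{-1/2})$. The left side is monotone in $\hat\beta$, so it can be inverted without first knowing that $\hat\beta$ is consistent. We show that both observations hold in general.

### 1.2 Main Contribution

Our proof consists of an exact identity and two inequalities, displayed as (7), (8) and (10) in Appendix 7.2. It treats the direct and indirect effects together, and obtains consistency and normality of the effect estimator at the same time. It uses no empirical process theory, uniform law of large numbers, compact parameter space or Jacobian of the joint system. It never uses the estimating equation for the nuisance parameter.

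The result covers the full setting of SWD: any lag and reference policy, history-dependent randomization, unequal cluster sizes, and arbitrary dependence and interference within clusters. We also find that the outer matrix of their sandwich formula is not valid for every working model. We prove the formula that is valid in general and deduce theirs from it.

Section 2 fixes notation and reviews earlier proofs. Section 3 defines and identifies the effects. Section 4 states the theorem and compares it with the original, and Section 5 computes two examples. Proofs are in Section 7.

## 2. Preliminaries

### 2.1 Clustered Micro-Randomized Trials

We observe $M$ independent, identically distributed clusters over a fixed number $T$ of decision times. A cluster has a finite, possibly random size $G$, recorded in its baseline data $O_0$. At time $t$ its history is $H_t=(O_0,O_1,A_1,\dots,A_{t-1},O_t)$. It then receives a treatment vector $A_t\in\{0,1\}^G$, drawn from a known law given $H_t$. Fix a lag $\Delta\ge1$ and put $\tau=T-\Delta+1$. For $t\le\tau$, member $j$ has a binary outcome $Y_{t,\Delta,j}$, which is a function of $H_{t+\Delta}$.

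A *focal unit* $k$ is a member $j$ when the effect is direct. When the effect is indirect, it is an ordered pair $(j,j')$ of distinct members, and we take $G\ge2$. Write $A_{t,k}$ for the unit's treatment or pair of treatments, and $p_t(a\mid H_t)$ for the probability that $A_{t,k}=a$ given $H_t$. Let $\mathcal K$ be the set of focal units. Let $K$ be uniform on $\mathcal K$ and independent of everything else given $G$.

For an array $h=(h_{t,k})$ computed from one cluster, define

$$
\langle h\rangle=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\sum_{t=1}^{\tau}h_{t,k},\qquad
\mathbb P_Mh=\frac1M\sum_{m=1}^M\langle h\rangle_m,\qquad
\mathbb Ph=\mathbb E\langle h\rangle=\sum_{t=1}^\tau\mathbb E\,h_{t,K}.
$$

We use $|\cdot|$ for the Euclidean or Frobenius norm. By Cauchy–Schwarz, $|\langle h\rangle|^2\le\tau\langle|h|^2\rangle$. Since clusters are independent,

$$
\mathbb E\big|\sqrt M\,\mathbb P_Mh\big|\le\big(\tau\,\mathbb P|h|^2\big)^{1/2}\qquad\text{whenever }\mathbb Ph=0. \tag{1}
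$$

We usually omit the subscripts $(t,k)$. In a conditional expectation they are understood to be $(t,K)$.

### 2.2 Existing Proofs

Qian et al. (2021, Theorem 3) treat the nuisance and effect parameters jointly, and obtain the covariance of EMEE as a block of the joint sandwich matrix. SWD take the same route for clusters, building on their work on continuous outcomes (Shi et al., 2021). They assume that the joint estimator converges to a population root, and identify that root separately for each effect. They then apply Theorem 5.21 of van der Vaart (1998), whose proof rests on the Donsker property of Lipschitz classes. Finally they compute the Jacobian and extract a block. Lin and Qian (2026) also use M-estimation theory, for categorical treatments. The classical Taylor argument (van der Vaart, 1998, Theorem 5.41) avoids Donsker classes, but it still needs joint consistency, dominated second derivatives and an invertible joint Jacobian.

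Closest to our approach is the work of Cheng et al. (2026), which Xu et al. (2026) apply to ordinal outcomes. Cheng et al. use the fact that the effect equation is unbiased at every nuisance value, so that the nuisance estimator needs a limit but no rate. We use the same principle. Their result allows infinite-dimensional nuisances. It assumes a compact parameter space, a unique population root, bounded data, and either a Donsker condition or cross-fitting.

The devices that replace this theory here are borrowed from other subjects. Bounding a random analytic function through moments is standard (see Shirai, 2012). Our inversion step adapts Owen's (1990) bound on the empirical likelihood multiplier, and its two-sided matrix comparison resembles that of Bach (2010). Identification uses the usual likelihood ratio between treatment regimes (Robins, 1986; Murphy et al., 2001). What we add is the observation that these devices suffice for C-EMEE.

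## 3. Cluster-level excursion effects

### 3.1 Direct and pairwise indirect effects

Each effect compares two values $a_1$ and $a_0$ of $A_{t,k}$:

$$
\text{direct: } a_1=1,\ a_0=0;\qquad\qquad \text{indirect: } a_1=(0,1),\ a_0=(0,0).
$$

In both cases the outcome is $Y=Y_{t,\Delta,j}$, and the moderator $S=S_{t,k}$ is a function of $(H_t,k)$.

Let $O_{u+1}(\bar a_u)$ be the cluster's potential observation under the joint treatment sequence $\bar a_u$. For $i\in\{0,1\}$, *excursion $i$* follows the trial before time $t$ and sets $A_{t,K}=a_i$. For $t<u<t+\Delta$, it draws $A_{u,K}$ from a reference policy $\pi_u(\cdot\mid H_u)$. At each time, the other members are assigned by the trial's rule given the history and the focal treatment. Write $\mathbb E_i$ for expectation under excursion $i$. The causal excursion effect is

$$
\beta(t;s)=\log\frac{\mathbb E_1[Y\mid S=s]}{\mathbb E_0[Y\mid S=s]}. \tag{2}
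$$

**Remark 1.** The two cases of (2) are definitions (3) and (4) of SWD. If members are randomized independently given the history, conditioning the others on the focal treatment has no effect. For dependent assignments, it is the reading that SWD's identification formula requires.

### 3.2 Identification

Let $\mathcal O_u$ be the collection of all potential observations after time $u$.

**Assumption 1.**

- *Consistency:* $O_{u+1}=O_{u+1}(\bar A_u)$ for every $u$.
- *Positivity:* $p_t(a_i\mid H_t)>0$ for $i=0,1$, and $p_u(a\mid H_u)>0$ whenever $\pi_u(a\mid H_u)>0$.
- *Sequential ignorability:* $A_u$ is independent of $\mathcal O_u$ given $H_u$, for every $u$.

We state ignorability for the whole treatment vector, as the design of an MRT guarantees. Define

$$
W_{t,\Delta,k}=\prod_{u=t+1}^{t+\Delta-1}\frac{\pi_u(A_{u,k}\mid H_u)}{p_u(A_{u,k}\mid H_u)},\qquad
L_i=\frac{\mathbf 1\{A_{t,k}=a_i\}}{p_t(a_i\mid H_t)}\,W_{t,\Delta,k}.
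$$

**Lemma 1.** *Under Assumption 1, for $i=0,1$,*

$$
\mathbb E[L_i\mid H_t,K]=1\qquad\text{and}\qquad\mathbb E[L_iY\mid S]=\mathbb E_i[Y\mid S].
$$

Appendix 7.1 gives the proof.

## 4. Estimation

### 4.1 Direct and Pairwise Indirect Effect Estimation

**Assumption 2.** For a known feature vector $f=f_t(S)\in\mathbb R^q$ and some $\beta^\star$, we have $\beta(t;S)=f^\top\beta^\star$ for all $t\le\tau$.

Let $g=g_t(H_t,k)$ be a vector of control variables, and let $\tilde p_t(a\mid S)\in(0,1)$ be the numerator probabilities chosen by the analyst. Put $\tilde p_i=\tilde p_t(a_i\mid S)$ and $\rho=\tilde p_1/(\tilde p_0+\tilde p_1)$, and define

$$
w=\frac{\tilde p_t(A_{t,k}\mid S)}{p_t(A_{t,k}\mid H_t)}\,W_{t,\Delta,k},\qquad
v=(\tilde p_0+\tilde p_1)\rho(1-\rho).
$$

The treatment indicator $X$ and its centered version $D$ are as follows.

| Effect | $X$ | $D$ |
|---|---|---|
| Direct | $A_{t,j}$ | $A_{t,j}-\rho$ |
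| Indirect | $(1-A_{t,j})A_{t,j'}$ | $(1-A_{t,j})(A_{t,j'}-\rho)$ |

In this notation, both C-EMEE equations of SWD, their (5) and (7), become

$$
\mathbb P_M\left[w\big(Ye^{-Xf^\top\beta}-e^{g^\top\alpha}\big)\begin{pmatrix}g\\ Df\end{pmatrix}\right]=0. \tag{3}
$$

Let $\alpha^\star$ be the limit in Assumption 3 below, and let $\mu=\mathbb E_0[Y\mid S]$. Define

$$
c=wD\,e^{g^\top\alpha^\star}f,\qquad
\psi=wD\big(Ye^{-Xf^\top\beta^\star}-e^{g^\top\alpha^\star}\big)f,
$$

$$
Q=\mathbb P\big[v\mu ff^\top\big],\qquad
W=\mathbb E\left[\sum_{t=1}^\tau\psi_{t,K}\sum_{t=1}^\tau\psi_{t,K'}^\top\right], \tag{4}
$$

where $K$ and $K'$ are focal units drawn independently and uniformly from the same cluster.

**Assumption 3.**

1. $\hat\alpha$ converges in probability to some $\alpha^\star$.
2. $Q$ is invertible.
3. With $F=\max_{t,k}|f_{t,k}|$, the quantities $\mathbb EF^2$ and $\mathbb P|\psi|^2$ are finite, and so is $C=\mathbb P[|c|^2e^{4\delta|g|}]$ for some $\delta>0$.

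Part 1 is contained in SWD's Assumptions 4 and 5, which also require compactness, a unique solution and convergence of $\hat\beta$. Parts 2 and 3 spell out the invertibility and moment conditions that SWD leave unspecified. Part 3 holds for any distribution of cluster sizes if $f$, $g$ and $w$ are bounded. It also holds for Gaussian features if $G$ and $w$ are bounded.

The main result is proved in Appendix 7.2.

**Theorem 1.** *Consider either the direct or the pairwise indirect effect. Suppose that $(\hat\alpha,\hat\beta)$ satisfies the lower block of (3) with probability tending to one. Under Assumptions 1–3,*

$$
\sqrt M(\hat\beta-\beta^\star)=Q^{-1}\sqrt M\,\mathbb P_M\psi+o_p(1)\ \xrightarrow{d}\ N\big(0,\,Q^{-1}WQ^{-1}\big).
$$

SWD assume that $\hat\alpha$ converges, so nothing more is needed for their result. For bounded data, however, the same two inequalities also prove this convergence (Appendix 7.3).

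**Lemma 2.** *Let Assumptions 1 and 2 hold, and let $f$, $g$ and $w$ be bounded. Suppose that $(\alpha^\star,\beta^\star)$ solves (3) with $\mathbb P$ in place of $\mathbb P_M$, and that $Q$ and $\mathbb P[we^{g^\top\alpha^\star}gg^\top]$ are invertible. If $(\hat\alpha,\hat\beta)$ solves (3) with probability tending to one and $\hat\alpha=O_p(1)$, then $\hat\alpha-\alpha^\star=O_p(M^{-1/2})$.*

### 4.2 Connection to the Original Statement

The matrix $W$ in (4) is that of SWD, apart from two evident misprints there. Their second sum over time should end at $T-\Delta+1$. The leading factor of their indirect residual should be $e^{-Xf^\top\beta^\star}$, as it is in their estimating equation.

In place of $Q$, their Lemmas 2 and 4 have

$$
Q_\circ=\mathbb P\big[v\,e^{g^\top\alpha^\star}ff^\top\big].
$$

They reach this matrix by replacing the untreated risk given the history with $e^{g^\top\alpha^\star}$. Part (a) of the next lemma, proved in Appendix 7.3, covers that substitution.

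**Lemma 3.** *In the setting of Theorem 1, $Q=Q_\circ$ in each of the following cases.*

*(a) $\mathbb E[e^{g^\top\alpha^\star}\mid S]=\mu$ for every $t$. This holds in particular if $e^{g^\top\alpha^\star}=\mathbb E_0[Y\mid H_t,K]$.*

*(b) The effect is direct, $(\alpha^\star,\beta^\star)$ solves the population version of (3), and each entry of $vff^\top$ is a fixed linear combination of the coordinates of $g$.*

In these cases Theorem 1 gives exactly the conclusion of SWD. Case (b) includes every fully marginal direct analysis with $f=1$, constant $\tilde p_t$ and an intercept in $g$. Section 5 shows that $Q_\circ$ cannot be used in general.

**Remark 2.** By Lemma 1 and the law of large numbers, $\mathbb P_M[vL_0Yff^\top]$ is consistent for $Q$, whatever the working model.

## 5. Worked Examples

In both scenarios $T=\Delta=1$, treatments are independent fair coins, $\tilde p=p$ and $g=1$. The effect model is correct, with $\beta^\star=0$.

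**Scenario I (direct effect).** Let $G=1$, let $S$ be Bernoulli$(1/2)$, and take $f=S$. Let $\Pr(Y=1\mid S,A)=3/4-S/2$.

**Scenario II (indirect effect).** Let $G=2$ and $f=1$, with no moderator. Given the treatments, let the two outcomes be independent, with $\Pr(Y_j=1\mid A_1,A_2)=1/4+A_j/2$. Subscripts here index members.

In each scenario, (3) is a linear system in $(e^\alpha,e^{-\beta})$. Its coefficients converge to those of

$$
\tfrac7{16}+\tfrac1{16}e^{-\beta}-e^\alpha=0,\qquad \tfrac1{32}\big(e^{-\beta}-1\big)=0.
$$

This system is nonsingular, with the positive solution $(1/2,1)$. Hence (3) has a unique root with probability tending to one, and that root converges to $(-\log2,\,0)$. All variables are bounded, so Theorem 1 applies.

In Scenario I, $v=1/4$ and $\psi=S(A-\frac12)(Y-\frac12)$, so $W=1/32$. In Scenario II, $v=1/8$ and $\psi_{jj'}=(1-A_j)(A_{j'}-\frac12)(Y_j-\frac12)$. Then $W$ is the average of $\mathbb E\psi_{12}^2=1/32$ and $\mathbb E\psi_{12}\psi_{21}=1/256$.

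| Scenario | $Q$ | $Q_\circ$ | $W$ | Limiting variance $W/Q^2$ | $W/Q_\circ^2$ |
|---|---|---|---|---|---|
| I | $1/32$ | $1/16$ | $1/32$ | $32$ | $8$ |
| II | $1/32$ | $1/16$ | $9/512$ | $18$ | $9/2$ |

Using $Q_\circ$ understates the variance by a factor of four in both scenarios. In Scenario II this happens even though the working model contains the true untreated risk $1/4$. The reason is that the upper block of (3) also fits the observations with $A_j=1$. These examples concern the displayed formula only, and we make no claim about SWD's software or numerical results.

## 6. Discussion

The normal limit of C-EMEE follows from two features of its estimating equation. The nuisance parameter enters through a term that randomization centers, and the effect parameter enters through a separate, monotone term. Clustering and interference affect only the definition of the independent summand $\langle\psi\rangle$. Taking $G=1$ gives a proof for EMEE.

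Because only the lower block of (3) is used, $\hat\alpha$ may be any convergent estimator computed from the same data, however slowly it converges. Like SWD, we start from an estimator that solves the equation, and we do not address the existence of a solution. The power series argument relies on the log-linear working model. For nonparametric nuisance estimators, a theory such as that of Cheng et al. (2026) is still needed.

## 7. Supporting Information

Appendices 7.1 and 7.2 contain the whole proof of Theorem 1. Appendix 7.3 proves the two supplementary lemmas.

### 7.1 Proof of Lemma 1

Include $K$ in the baseline data, and let $\pi_t$ be the point mass at $a_i$. The pair $(H_t,\mathcal O_t)$ has the same law in the trial and in excursion $i$.

Let $t\le u<t+\Delta$ and condition on $(H_u,\mathcal O_u)$. By ignorability and positivity, the probability of each value of $A_u$ in the excursion is $\pi_u(A_{u,K}\mid H_u)/p_u(A_{u,K}\mid H_u)$ times its probability in the trial. By consistency, $(H_{u+1},\mathcal O_{u+1})$ is the same function of $(H_u,\mathcal O_u,A_u)$ under both laws.

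By induction on $u$, the excursion law of $H_{t+\Delta}$ has a density with respect to the trial law equal to the product of these ratios. That product is $L_i$. Thus $\mathbb E[L_ih]=\mathbb E_i[h]$ for every bounded function $h$ of $H_{t+\Delta}$. Take $h$ to be a function of $H_t$, and then $Y$ times a function of $S$. Since $H_t$ has the same distribution under both laws, the two claims follow. ∎

### 7.2 Proof of Theorem 1

Write $z=\hat\alpha-\alpha^\star$ and $b=\hat\beta-\beta^\star$. We work on the event that the lower block of (3) holds.

**Step 1: Split the equation.** Since $\tilde p_1(1-\rho)=\tilde p_0\rho=v$, we have $wD=v(L_1-L_0)$. With $R=vL_1Ye^{-f^\top\beta^\star}\ge0$, it follows that

$$
c=v(L_1-L_0)e^{g^\top\alpha^\star}f,\qquad \psi=(R-vL_0Y)f-c. \tag{5}
$$

Lemma 1 and Assumption 2 give $\mathbb E[c\mid H_t,K]=0$ and $\mathbb E[R\mid S]=v\mu=\mathbb E[vL_0Y\mid S]$. Therefore

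$$
\mathbb P\psi=0,\qquad \mathbb P[Rff^\top]=Q. \tag{6}
$$

All terms are integrable by Assumption 3, because $v\mu\le1$.

Moving from $(\alpha^\star,\beta^\star)$ to $(\hat\alpha,\hat\beta)$ multiplies $R$ by $e^{-f^\top b}$ and $c$ by $e^{g^\top z}$ in (5). So the lower block of (3) is exactly

$$
U_M:=\mathbb P_M\big[Rf(1-e^{-f^\top b})\big]=\mathbb P_M\psi-\mathbb P_M\big[c(e^{g^\top z}-1)\big]. \tag{7}
$$

**Step 2: Bound the nuisance term.** Let $g^{\otimes n}$ be the $n$th Kronecker power of $g$, so that $(g^\top z)^n=(g^{\otimes n})^\top z^{\otimes n}$ and $|g^{\otimes n}|=|g|^n$. When $|z|\le\delta$, expanding the exponential gives

$$
\Big|\sqrt M\,\mathbb P_M\big[c(e^{g^\top z}-1)\big]\Big|\le\frac{|z|}{\delta}\,V_M,\qquad
V_M=\sum_{n\ge1}\frac{\delta^n}{n!}\Big|\sqrt M\,\mathbb P_M\big[c\,(g^{\otimes n})^\top\big]\Big|. \tag{8}
$$

Every average in $V_M$ is centered, since $\mathbb E[c\mid H_t,K]=0$. By (1) and the inequality $(\delta|g|)^n/n!\le2^{-n}e^{2\delta|g|}$,

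$$
\mathbb EV_M\le\sum_{n\ge1}2^{-n}(\tau C)^{1/2}=(\tau C)^{1/2}.
$$

Hence $V_M=O_p(1)$. As $z=o_p(1)$, equation (7) yields $\sqrt M\,U_M=\sqrt M\,\mathbb P_M\psi+o_p(1)$. Averaging over $K$ and $K'$ in (4) shows that $W=\mathbb E[\langle\psi\rangle\langle\psi\rangle^\top]$. By (6) and the central limit theorem, $\sqrt M\,U_M\xrightarrow{d}N(0,W)$.

**Step 3: Invert the monotone term.** Let $F_M$ be the largest value of $|f|$ in the sample. Then $F_M=o_p(\sqrt M)$, because for every $\epsilon>0$,

$$
\Pr(F_M>\epsilon\sqrt M)\le M\Pr(F>\epsilon\sqrt M)\le\epsilon^{-2}\,\mathbb E\big[F^2\mathbf 1\{F>\epsilon\sqrt M\}\big]\to0.
$$

The function $\phi(x)=\int_0^1e^{-sx}\,ds$ is positive, continuous and decreasing, with $\phi(0)=1$ and $x\phi(x)=1-e^{-x}$. Put

$$
r=F_M|b|,\qquad Q_M=\mathbb P_M[Rff^\top],\qquad \bar Q_M=\mathbb P_M[\phi(f^\top b)Rff^\top].
$$

Then $U_M=\bar Q_Mb$. Since $R\ge0$ and $|f^\top b|\le r$ throughout the sample,

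$$
\phi(r)\,Q_M\preceq\bar Q_M\preceq\phi(-r)\,Q_M \tag{9}
$$

in the positive semidefinite order. The lower bound gives $\lambda_{\min}(Q_M)\,\phi(r)\,|b|\le|U_M|$. Multiplying by $F_M$,

$$
\lambda_{\min}(Q_M)\,(1-e^{-r})\le F_M|U_M|=o_p(\sqrt M)\,O_p(M^{-1/2})=o_p(1). \tag{10}
$$

By (6) and the law of large numbers, $Q_M$ converges to the positive definite matrix $Q$. So (10) forces $r\to0$ in probability, and (9) then gives $\bar Q_M\to Q$ in probability. With probability tending to one,

$$
\sqrt M\,b=\bar Q_M^{-1}\sqrt M\,U_M=Q^{-1}\sqrt M\,\mathbb P_M\psi+o_p(1).
$$

Slutsky's lemma completes the proof. ∎

### 7.3 Proof of Lemma 2 and Lemma 3

*Proof of Lemma 2.* By boundedness, (8) holds with $V_M=O_p(1)$ for every fixed $\delta$. Since $z=O_p(1)$, equation (7) gives $U_M=O_p(M^{-1/2})$. This is all that (10) requires of $U_M$, so Step 3 gives $b=O_p(M^{-1/2})$.

The upper block of (3) can be written as

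$$
\mathbb P_M\big[we^{g^\top\alpha^\star}g\,(e^{g^\top z}-1)\big]
=\mathbb P_M\big[w\big(Ye^{-Xf^\top\hat\beta}-e^{g^\top\alpha^\star}\big)g\big].
$$

With $\beta^\star$ in place of $\hat\beta$, the right side is a centered average of bounded terms. Restoring $\hat\beta$ changes it by $O_p(|b|)$, so it is $O_p(M^{-1/2})$. The left side is $U_M$ with $(R,f,b)$ replaced by $(we^{g^\top\alpha^\star},-g,z)$. Step 3 applied to this triple gives $z=O_p(M^{-1/2})$. ∎

*Proof of Lemma 3.* Part (a) follows by conditioning on $S$, because $vff^\top$ is a function of $(t,S)$.

For part (b), the direct effect has $w=\tilde p_1L_1+\tilde p_0L_0$ with $\tilde p_0+\tilde p_1=1$. Lemma 1 and Assumption 2 then give $\mathbb E[w\mid H_t,K]=1$ and $\mathbb E[wYe^{-Xf^\top\beta^\star}\mid S]=\mu$. Let $h=\gamma^\top g$ be an entry of $vff^\top$. Multiplying the upper block of the population equation by $\gamma^\top$ gives

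$$
0=\mathbb P\big[hw\big(Ye^{-Xf^\top\beta^\star}-e^{g^\top\alpha^\star}\big)\big]=\mathbb P[h\mu]-\mathbb P\big[he^{g^\top\alpha^\star}\big].
$$

The right side is the corresponding entry of $Q-Q_\circ$. ∎
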